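# Manipulation-Resistant Reputation Systems for Small Coalitions without Pairwise Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Christiano (2016a) gave a polynomial-time reputation system in which every set $H$ of users has regret $O(N^{1/3}T^{2/3})$, where $N$ counts all users and $T$ all interactions. His benchmark credits $H$ only for benefits that are reciprocated pair by pair, and the bound becomes vacuous when attackers create enough accounts or interactions.

We strengthen both the benchmark and the bound. Our polynomial-time protocol competes with the full welfare of every coalition whose members give as much as they receive overall, provided that no pair has negative expected surplus. The balance may hold only under unknown weights, or only approximately. With exploration rate $\gamma$, every unweighted coalition $H$ has regret
$$O\big(\gamma T_H+\gamma^{-2}|H|\log^3(eN/|H|)\big),$$
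where $T_H$ counts the interactions involving $H$. This implies the original theorem, and reduces the per-member dependence on the honest fraction $\alpha$ from $1/\alpha$ to $\log^3(e/\alpha)$. The surplus condition cannot be dropped, and the worst-case rate is optimal for our class of coalitions.

**Keywords:** Online learning, manipulation-resistance, reputation systems, indirect reciprocity, collaborative filtering

## 1. Introduction

A reputation system decides which strangers should deal with one another, using reports that it cannot verify. Christiano (2016a) showed that this can be done with a guarantee for every set of users at once. Two limitations of that guarantee appear among his open questions.

The first concerns reciprocity. Suppose that favors cost $1/2$, are worth $1$, and arise on uniformly random edges of a directed cycle. If all are granted, everyone benefits equally and the total welfare is $T/2$. But no favor is returned by its recipient, and Christiano's benchmark for the cycle is negative. He asked whether pairwise symmetry could be replaced by global balance, or even by balance under unknown weights. We show that it can if pairs have nonnegative expected surplus, and that it cannot in general.

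The second concerns scale. Suppose that each user has $k$ interactions and an $\alpha$ fraction of users are honest. Christiano's regret per honest user is $O(k^{2/3}/\alpha)$. Even a total regret of $O(\sqrt{NT})$ would say nothing until $k$ is about $\alpha^{-2}$. We obtain $O(k^{2/3}\log^3(e/\alpha))$, so polylogarithmically many interactions suffice. At a fixed exploration rate, interactions that attackers fabricate among themselves do not enter the bound.

There are three technical obstacles. We must price favors so that debts cancel around every cycle, and the logarithmic mean does this. We must learn weights that enter those prices nonlinearly, which a short feature expansion allows. Finally, we need a matrix learner that adapts to the coalition's size and tolerates large price ratios. We build one from log-determinants at many scales.

Section 2 states the results and Section 3 explains the approach. Sections 4 and 5 define the algorithms, and the appendices complete the proofs.

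### 1.1. Related work

**Manipulation-resistant learning:** The closest work is Christiano (2016a), whose model is related to that of Awerbuch and Kleinberg (2005). Christiano (2016b) obtains logarithmic per-user dependence on $1/\alpha$ for prediction with expert advice. That algorithm needs full feedback and an explicit list of experts, which here would be exponentially long. His dissertation (Christiano, 2017) also treats bandits and filtering, with smaller bounds when a suitable social graph is given. We use no side information.

**Matrix prediction:** Semidefinite methods for these problems come from Hazan et al. (2012), and the regularizer $\log\det(I+X)$ from Christiano (2014). Our mixture of scales resembles the trace-power regularizers of Allen-Zhu et al. (2015). Adding the outputs of several learners follows Cutkosky (2019).

**Guarantees for many groups:** Choosing an action that cancels a weighted sum of regrets is the specialists technique (Freund et al., 1997; Blum and Mansour, 2007). Moving variance onto the comparator through a penalty appears in Steinhardt and Liang (2014) and Christiano (2016b).

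**Reciprocity:** Scrip systems support indirect reciprocity in equilibrium (Friedman et al., 2006), whereas our outsiders are adversarial. The chain rule for the logarithmic mean is familiar from Markov chains (Maas, 2011), and our cut condition resembles the balanced digraphs of Ene et al. (2016).

## 2. Our model

The algorithm is given a horizon $T$ and an exploration rate $\gamma\in(0,1]$. The adversary is adaptive. Comparators are fixed before play and guarantees hold in expectation, as in Theorem 7 of Christiano (2016a), from which his main theorems are derived. We also follow him in treating convex programs as solved exactly. Polynomial time means polynomial in $N$, $T$, $1/\gamma$ and $\log K$, with $K$ defined below. The notation $O(\cdot)$ hides absolute constants.

For a nonempty set $H$ of participants, let $T_H$ be the expected number of proposed interactions involving a member of $H$, and put
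$$\mathrm{Reg}(H)=\gamma T_H+\frac{|H|}{\gamma^2}\log^3\frac{eN}{|H|}.$$
If $T\ge N$ and $\gamma=(N/T)^{1/3}$, then $\mathrm{Reg}(H)=O(N^{1/3}T^{2/3})$ for all $H$. For $T<N$ that regret bound is trivial. Our proofs apply to every prefix of the game, so doubling the horizon, starting from $N$, gives this bound without knowing $T$. Thus Theorems 1 and 2(a) below imply Christiano's Theorems 1 and 2.

### 2.1. Collaborative filtering

There are disjoint sets $\mathcal X$ of users and $\mathcal Y$ of resources, with $N=|\mathcal X\cup\mathcal Y|$. In round $t$ the adversary shows a pair $(x^t,y^t)$ and fixes a hidden payoff $p^t\in[-1,1]$. The algorithm picks $s^t\in\{0,1\}$, and learns $p^t$ only if $s^t=1$.

**Theorem 1.** *There is a polynomial-time algorithm such that, for all nonempty $H\subset\mathcal X$ and all $S\subset\mathcal Y$,*
$$\mathbb E\sum_{t:\,x^t\in H}s^tp^t\ \ge\ \mathbb E\sum_{t:\,x^t\in H,\,y^t\in S}p^t-O\big(\mathrm{Reg}(H\cup S)\big).$$

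### 2.2. Reputation systems

Now $N=|\mathcal X|$, and round $t$ proceeds as follows.

1. The adversary chooses a hidden distribution over tuples $(x_0,x_1,p_0,p_1)$, with distinct users $x_0,x_1$ and payoffs in $[-1,1]$.
2. A tuple is drawn, and the algorithm sees $(x_0^t,x_1^t)$.
3. The algorithm picks $s^t\in\{0,1\}$. If $s^t=1$, user $x_i^t$ receives $p_i^t$ and both payoffs are revealed.

Christiano's model is the case where the distribution fixes the pair. His benchmark is
$$\mathrm{OPT}_{\rm sym}(H)=\sum_{t:\,x_0^t,x_1^t\in H}2\min\{\mathbb E p_0^t,\mathbb E p_1^t\},$$
with expectations taken under the round's distribution, conditional on the pair.

Fix $K\ge1$. A *coalition* $\mathcal C=(H,w,\pi)$ consists of:

- a nonempty set $H$ of users;
- weights $w_x\in[1/K,1]$ for $x\in H$;
- acceptance probabilities $\pi_{xy}=\langle a_x,b_y\rangle\ge0$, for vectors $a_x,b_y$ of length at most $1$.

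Outside $H$ the weights and vectors are zero. The basic example is the *whitelist*, with $w=1$ and $\pi=1$ on $H$. A coalition can also split into any number of separate communities, or let each member participate at her own rate. Its actual payoff is
$$p(\mathcal C)=\sum_t s^t\big(w_{x_0^t}p_0^t+w_{x_1^t}p_1^t\big),$$
which we write as $p(H)$ for the whitelist.

The weighted benefit that $x$ would expect from $y$ in round $t$ under $\pi$ is
$$u^t_{xy}=w_x\,\mathbb E\big[\pi_{xy}\,p_0\mathbf 1\{(x_0,x_1)=(x,y)\}+\pi_{yx}\,p_1\mathbf 1\{(x_0,x_1)=(y,x)\}\big],$$
with the expectation over the round's distribution. Our benchmark is the coalition's full stand-alone welfare,
$$\mathrm{OPT}(\mathcal C)=\sum_t\sum_{x\ne y}u^t_{xy}.$$

For $S\subset H$ write $u^t(S)=\sum_{x\in S,\,y\in H\setminus S}u^t_{xy}$. For $\delta\in[0,1]$, call round $t$ *$\delta$-balanced* for $\mathcal C$ if

- **(surplus)** $u^t_{xy}+u^t_{yx}\ge0$ for all $x\neq y$, and
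- **(balance)** $|u^t(S)-u^t(H\setminus S)|\le\delta\,\big(u^t(S)+u^t(H\setminus S)\big)$ for all $S\subset H$.

For $\delta=0$ the second condition is equivalent to $\sum_yu^t_{xy}=\sum_yu^t_{yx}$ for every $x$, which is global balance. Neither condition restricts interactions that involve an outsider.

**Theorem 2.** *There is a polynomial-time algorithm, given only $\mathcal X,T,\gamma$ and $K$, with both of the following guarantees. Let $\kappa=1$ if $K=1$, and $\kappa=\log^8(2K/\gamma)$ otherwise.*

*(a) For every nonempty $H$,*
$$\mathbb E\,p(H)\ge\mathbb E\,\mathrm{OPT}_{\rm sym}(H)-O\big(\kappa\,\mathrm{Reg}(H)\big).$$

*(b) For every $\delta\in[0,1]$ and every coalition $\mathcal C$ for which all rounds are $\delta$-balanced,*
$$\mathbb E\,p(\mathcal C)\ge(1-\delta^2)\,\mathbb E\,\mathrm{OPT}(\mathcal C)-O\big(\kappa\,\mathrm{Reg}(H)\big).$$

Part (b) gives more even when the pair is deterministic. If its nonnegative expected payoffs are in the ratio $(1+\delta):(1-\delta)$, the symmetric benchmark forfeits a $\delta$ fraction of the surplus. Ours forfeits a $\delta^2$ fraction.

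Balance can also hold across a batch of interactions, with no randomness. In the *simultaneous model*, each round presents a list of interactions, fixed or random, in which each user occurs at most $\Delta$ times. The whole list must be decided before any payoff is seen. Here $T$ bounds the total number of interactions, and $u^t_{xy}$ is summed over the list.

**Theorem 3.** *In the simultaneous model with known $\Delta$, a polynomial-time algorithm achieves the guarantee of Theorem 2(b) with regret*
$$O\big(\gamma T_H+\Delta\gamma^{-2}|H|\log^7(2NKT/\gamma)\big).$$

### 2.3. Limits of the model

**Theorem 4.** *Take $K=1$ and $\delta=0$ in the model of Section 2.2.*

*(a) If $N\le T\le N^{5/2}/8$, then for every algorithm there are an adversary and a balanced coalition with regret $\Omega(N^{1/3}T^{2/3})$.*

*(b) If the surplus condition is dropped, the worst-case regret over whitelists is $\Omega(T)$, even for $N=3$.*

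*(c) The same holds for $N=2$ if balance is required only of the totals $\sum_tu^t$.*

Part (a) uses a fractional policy $\pi$. It does not show that the exponent $2/3$ is necessary for whitelists alone, and we do not improve that exponent.

## 3. Sketch of the algorithm

### 3.1. An exponential-time approach

Give every whitelist a mass that grows with its regret. Let $\lambda_x$ be the mass of the sets containing $x$, and $X_{xy}$ the mass of those containing both $x$ and $y$. Accepting an interaction adds $G=\lambda_xp_0+\lambda_yp_1$ to the mass-weighted payoff.

Now accept with probability $X_{xy}/L(\lambda_x,\lambda_y)$, where $L$ is the logarithmic mean:
$$\frac1{L(a,b)}=\frac{\log a-\log b}{a-b}=\int_0^\infty\frac{dv}{(a+v)(b+v)},\qquad \sqrt{ab}\le L(a,b)\le\frac{a+b}2. \tag{1}$$
On average over sets, this earns exactly what would be earned if each set containing both users were paid
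$$\frac{G}{L}=\frac{\lambda_x+\lambda_y}{2L}(p_0+p_1)+\frac12(\log\lambda_x-\log\lambda_y)(p_0-p_1).$$
In expectation the first term is at least the surplus, provided that the surplus is nonnegative. The second term is a flow multiplied by a potential difference, so its expectation vanishes under global balance.

### 3.2. Matrix prediction

We replace the masses by a positive semidefinite matrix $X$. Two difficulties remain. The quantity $G/L$ grows with $|\log(\lambda_x/\lambda_y)|$, so we make the regularizer stiffer at small scales. Also, a learner on $N$ users has a start-up cost proportional to $N$. We therefore compare against $N/|H|$ times the coalition's matrix, which charges $H$ only its share of that cost.

## 4. The core algorithm

All matrices in this section are symmetric of order $Nd$, with $d\times d$ blocks $X_{xy}$ indexed by participants. Write $\mu_x(X)=\operatorname{tr}X_{xx}$. The algorithm takes a closed convex cone $\mathcal K$ of positive semidefinite matrices and a learning rate $\eta\le1$. Set
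$$j_1=\lfloor\log_2N\rfloor,\qquad i_0=-\lceil\log_2((j_1+1)T)\rceil,\qquad \varepsilon=(j_1+1)2^{i_0}\in\Big(\frac1{2T},\frac1T\Big].$$

Let $\mathcal Z$ be the set of tuples $Z=(Z_0,\dots,Z_{j_1})$ with $Z_j\in\mathcal K$ and $\mu_x(Z_j)\le2^j$ for all $x,j$. Put $\omega_{ij}=1$ for $i\ge-j$ and $\omega_{ij}=2^{i/2}$ for $i<-j$. The regularizer is
$$R(Z)=\sum_{j=0}^{j_1}\sum_{i=i_0}^{j}(j-i+1)^2\Big[\omega_{ij}\operatorname{tr}Z_j-2^i\log\det(I+2^{-i}Z_j)\Big].$$

**The algorithm $\mathcal A(\mathcal K,\eta)$.** In round $t$:

- Let $Z^t$ maximize $\Phi_t(Z)=\eta\sum_{\tau<t}\langle E^\tau,\sum_jZ_j\rangle-R(Z)$ over $\mathcal Z$.
- Output $X^t=\sum_jZ^t_j$.
- Receive a gain matrix $E^t$, supported on the four blocks indexed by the round's pair $x,y$.

Write $m^t_x=\mu_x(X^t)+\varepsilon$, and measure the size of the gain by
$$g^t=\|E^t_{xx}\|_F+\|E^t_{yy}\|_F+\frac{2\|E^t_{xy}\|_F}{1+|\log(m^t_x/m^t_y)|}.$$

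**Theorem 5.** *There are absolute constants $c_1,C_1>0$ with the following property. Suppose that in every round $\eta\sqrt d\,g^t\le c_1$ and*
$$\mathbb E\big[\langle E^t,X^t\rangle+C_1\eta\,(g^t)^2(m_x^t+m_y^t)\big]\le14\varepsilon. \tag{2}$$
*Then for every nonempty $H$ and every $U\in\mathcal K$ with $\mu_x(U)\le3\cdot\mathbf 1\{x\in H\}$ for all $x$,*
$$\mathbb E\sum_t\langle E^t,U\rangle\le O\Big(\frac{|H|}{\eta}\Big(d+\log^3\frac{eN}{|H|}\Big)\Big).$$

The proof is in Appendix A.

## 5. Reputation systems with asymmetrical payoffs

### 5.1. Pricing a balanced round

The following lemma holds for all prices, so it does not matter how outsiders have influenced them.

**Lemma 6.** *If a round with benefits $u$ is $\delta$-balanced, then for all positive $(\rho_x)_{x\in H}$,*
$$\sum_{x\ne y}u_{xy}\frac{\rho_x}{L(\rho_x,\rho_y)}\ge(1-\delta^2)\sum_{x\ne y}u_{xy}.$$

**Proof.** Let $\theta_x=\frac12\log\rho_x$ and $z_{xy}=\theta_x-\theta_y$. Then $\rho_x/L(\rho_x,\rho_y)=z_{xy}\coth z_{xy}+z_{xy}$, with $z\coth z=1$ at $z=0$. For the level sets $S_\tau=\{x\in H:\theta_x>\tau\}$, balance gives
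$$\sum u_{xy}z_{xy}=\int\big(u(S_\tau)-u(H\setminus S_\tau)\big)d\tau\ \ge\ -\delta\int\big(u(S_\tau)+u(H\setminus S_\tau)\big)d\tau=-\delta\sum u_{xy}|z_{xy}|.$$
So the left side of the lemma is at least $\sum u_{xy}f(z_{xy})$, where $f(z)=z\coth z-\delta|z|$. Since $f$ is even and $u_{xy}+u_{yx}\ge0$, it suffices to show that $f\ge1-\delta^2$.

For $|z|\ge2$ we have $f(z)\ge(1-\delta)|z|\ge1-\delta^2$. For $|z|\le2$, the function
$$\frac{z\coth z-1}{z^2}=\sum_{n\ge1}\frac2{z^2+n^2\pi^2}$$
decreases in $|z|$ and exceeds $1/4$ at $|z|=2$. Hence $f(z)\ge1+z^2/4-\delta|z|\ge1-\delta^2$. ∎

### 5.2. Representing unknown weights

Let $M=1$ if $K=1$, and $M=\lceil\log_2(4/\gamma)\rceil$ otherwise. The feature set is
$$\mathcal F=\{*\}\cup\{(l,n):0\le l\le\lfloor\log_2K\rfloor,\ 0\le n<M\}.$$
Define $\psi(r,v)\in\mathbb R^{\mathcal F}$ by $\psi_*=0$ and $\psi_{(l,n)}=v^n/(2^lr+v)^{n+1}$. For $r,r'>0$ let
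$$A(r,r')=\frac2{r+r'}\,e_*e_*^{\top}+\int_0^\infty\psi(r,v)\psi(r',v)^{\top}dv.$$

**Lemma 7.** *Every entry of $A(r,r')$ lies in $[0,1/L(r,r')]$. There are vectors $\phi(w)$ of length at most $1$, for $w\in[1/K,1]$, such that for all $r,r'>0$,*
$$\frac1{(1+\gamma)L(r/w,r'/w')}\le\phi(w)^{\top}A(r,r')\phi(w')\le\frac1{L(r/w,r'/w')}.$$

**Proof.** The first claim follows from (1), because $0\le\psi_{(l,n)}(r,v)\le1/(r+v)$.

Write $w=2^{-l}(1-z)$ with $0\le z<1/2$. Set $\phi_{(l,n)}(w)=(1-z)z^n$ for this $l$, and set all other coordinates to zero. The coordinates are nonnegative and sum to at most $1$. Summing a geometric series gives
$$\langle\phi(w),\psi(r,v)\rangle=\frac{1-\big(zv/(2^lr+v)\big)^M}{r/w+v}.$$
The numerator lies in $[1-\gamma/4,1]$. (When $K=1$ we have $z=0$.) Multiply by the corresponding identity for $w',r'$, integrate using (1), and note that $(1-\gamma/4)^2\ge1/(1+\gamma)$. ∎

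### 5.3. The algorithm

Each user $x$ has $d=1+2|\mathcal F|$ coordinates: a price coordinate $(x,\circ)$, and coordinates $(x,0,f)$ and $(x,1,f)$ for $f\in\mathcal F$. Define the linear functions
$$\lambda_x(X)=X_{(x,\circ)(x,\circ)},\qquad Q_{xy}(X;r,r')=\sum_{f,f'}A(r,r')_{ff'}\,X_{(x,0,f)(y,1,f')}.$$
Prices come from the grid $\mathcal R=\{\varepsilon(1+\gamma)^n:n=0,1,\dots\}\cap[\varepsilon,6N]$. Let $\mathcal K$ be the cone of $X\succeq0$ such that, for all $x\ne y$ and $r,r'\in\mathcal R$,
$$\mu_x(X)\le dK\lambda_x(X),\qquad 0\le Q_{xy}(X;r,r')\le\frac12\Big(\frac{\lambda_x(X)}r+\frac{\lambda_y(X)}{r'}\Big). \tag{3}$$
These are polynomially many linear constraints. Put $B=d\log(2dK)$ and $\eta=c\gamma^2/B^2$, for a small absolute constant $c$.

**The algorithm $\mathcal A_{\rm reputation}$.** Run $\mathcal A(\mathcal K,\eta)$. In round $t$:

- Before the pair is drawn, give each user $x$ the least price $r_x\in\mathcal R$ with $r_x\ge\lambda_x(X^t)+\varepsilon$. It exists because $\lambda_x(X^t)\le2N$.
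- On seeing $(x,y)=(x_0^t,x_1^t)$, let $J=Q_{xy}(X^t;r_x,r_y)$, which lies in $[0,1]$ by (3). Choose $s=1$ with probability $P=\max\{J,\gamma\}$.
- With $G=r_xp_0+r_yp_1$, return the symmetric matrix $E^t$ defined by
$$\begin{aligned}\langle E^t,Y\rangle={}&\Big(\frac{sG}P+\gamma(r_x+r_y)\Big)Q_{xy}(Y;r_x,r_y)\\&-s\big(p_0\lambda_x(Y)+p_1\lambda_y(Y)\big)-6\gamma\big(\mu_x(Y)+\mu_y(Y)\big).\end{aligned} \tag{4}$$

The payoffs enter (4) only when $s=1$. Appendix C gives the analysis.

## 6. Conclusion

A manipulation-resistant reputation system can support indirect reciprocity without knowing who is cooperating or how their payoffs are weighted. A cooperating group pays for its own size and activity, and only polylogarithmically for the size of the surrounding population.

## Appendix A. Analyzing $\mathcal A$

### A.1. Bounding rates of change

For positive definite $Y,Y'$, the Bregman divergence of $-\log\det$ is
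$$D_{\rm ld}(Y',Y)=\operatorname{tr}(Y^{-1}Y'-I)-\log\det(Y^{-1}Y').$$
Our first lemma bounds the change in one block. Its row factor involves only $Y$, which is what lets us exploit a small diagonal. The norm $\|\cdot\|$ is the operator norm.

**Lemma 8.** $\|Y'_{xy}-Y_{xy}\|_F^2\le2D_{\rm ld}(Y',Y)\,\|Y_{xx}\|\,\|Y_{yy}+Y'_{yy}\|$.

**Proof.** Let $W=Y^{-1/2}Y'Y^{-1/2}$ and $V=(W-I)(W+I)^{-1/2}$. Every eigenvalue $\beta$ of $W$ satisfies
$$\beta-1-\log\beta=\int_1^\beta\frac{v-1}v\,dv\ge\frac{(\beta-1)^2}{2(\beta+1)},$$
so $\|V\|_F^2\le2D_{\rm ld}(Y',Y)$. Now factor
$$Y'-Y=Y^{1/2}\cdot V\cdot(W+I)^{1/2}Y^{1/2}.$$
Block row $x$ of the first factor has squared norm $\|Y_{xx}\|$. Block column $y$ of the last factor has squared norm $\|Y_{yy}+Y'_{yy}\|$. ∎

Next we combine the scales.

**Lemma 9.** *Let $Z,Z'\in\mathcal Z$ have sums $X,X'$, let $D=D_R(Z',Z)$ be the Bregman divergence of $R$, and put $m_x=\mu_x(X)+\varepsilon$. For all $x,y$, possibly equal,*
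$$\big(1+|\log(m_x/m_y)|\big)\,\|X'_{xy}-X_{xy}\|_F=O\Big(\sqrt{D(m_x+m_y)}+\sqrt d\,D\Big).$$

**Proof.** We have $D=\sum_jD_j$, where
$$D_j=\sum_{i=i_0}^j(j-i+1)^2\,2^i\,D_{\rm ld}(Z'_j+2^iI,\,Z_j+2^iI).$$
Put $m_{x,j}=\mu_x(Z_j)+2^{i_0}\in[2^{i_0},2^{j+1}]$, so that $\sum_jm_{x,j}=m_x$. Put
$$\nu_j=m_{x,j}+m_{y,j}+\mu_x(Z'_j)+\mu_y(Z'_j)\le6\cdot2^j,\qquad\nu=\sum_j\nu_j.$$

For each $j$ choose $i=i(j)\in[i_0,j]$ with $2^i\le\min\{m_{x,j},m_{y,j}\}\le2^{i+1}$. Apply Lemma 8 to $Y=Z_j+2^iI$ and $Y'=Z'_j+2^iI$, taking as row index the user who attains this minimum. This is allowed because the blocks $xy$ and $yx$ are transposes. The two operator norms are at most $3\cdot2^i$ and $2\nu_j$, so
$$\|(Z'_j-Z_j)_{xy}\|_F^2\le\frac{12\,\nu_jD_j}{(j-i(j)+1)^2}.$$
By the triangle inequality and Cauchy–Schwarz,
$$\|X'_{xy}-X_{xy}\|_F^2\le12D\sum_j\frac{\nu_j}{(j-i(j)+1)^2}.$$

Assume $m_x\le m_y$, and let $\ell=\log(m_y/m_x)$. If $2^j\ge\sqrt{m_xm_y}$, then $2^{i(j)}\le m_x$ gives $j-i(j)\ge\ell/2$. The remaining $\nu_j$ sum to at most $12\sqrt{m_xm_y}\le12e^{-\ell/2}\nu$. Therefore
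$$(1+\ell)^2\|X'_{xy}-X_{xy}\|_F^2=O(D\nu). \tag{5}$$

It remains to bound $\nu$. Applied to a diagonal block, (5) gives
$$(\mu_x(X')-\mu_x(X))^2=O\big(dD\,(m_x+\mu_x(X'))\big).$$
So either $\mu_x(X')\le2m_x$ or $\mu_x(X')=O(dD)$, and likewise for $y$. Hence $\nu=O(m_x+m_y+dD)$ in (5). ∎

### A.2. The range of the regularizer

**Lemma 10.** *On $\mathcal Z$ we have $-O(Nd)\le R(Z)\le O\big(\sum_j(j+1)^3\operatorname{tr}Z_j\big)$.*

**Proof.** Substituting $a=-i$,
$$\sum_{j\ge0}\sum_{i<-j}(j-i+1)^2\,2^{i/2}\le\sum_{a\ge1}4a^3\,2^{-a/2}=O(1).$$
For the upper bound, drop the log-determinants. The coefficient of $\operatorname{tr}Z_j$ is then at most $(2j+1)^3+O(1)$.

For the lower bound, each eigenvalue $z\ge0$ of $Z_j$ satisfies
$$2^i\log(1+2^{-i}z)\le\min\{z,\,2^{i/2}\sqrt z\}\le\min\{z,\,2^{i/2}(1+z)\}.$$
So the bracket in the definition of $R$ is nonnegative for $i\ge-j$, and at least $-2^{i/2}Nd$ for $i<-j$. Sum these bounds. ∎

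### A.3. Putting it all together

**Proof of Theorem 5.** Let $D=D_R(Z^{t+1},Z^t)$. Lemma 9, applied to the blocks $xx$, $yy$ and $xy$, gives an absolute constant $C$ such that
$$\eta\langle E^t,X^{t+1}-X^t\rangle\le C\eta g^t\Big(\sqrt{D(m^t_x+m^t_y)}+\sqrt d\,D\Big)\le D+C_1\eta^2(g^t)^2(m^t_x+m^t_y),$$
where we take $c_1=1/(2C)$ and $C_1=C^2/2$. First-order optimality of $Z^t$ gives $\Phi_t(Z^{t+1})\le\Phi_t(Z^t)-D$. Combining the two,
$$\Phi_{t+1}(Z^{t+1})-\Phi_t(Z^t)\le\eta\big[\langle E^t,X^t\rangle+C_1\eta(g^t)^2(m^t_x+m^t_y)\big].$$
By (2), Lemma 10 and $\varepsilon T\le1$, we get $\mathbb E\,\Phi_{T+1}(Z^{T+1})\le O(Nd)$.

Take $j=\lfloor\log_2(N/|H|)\rfloor$. Let $Z\in\mathcal Z$ have $Z_j=2^jU/3$ and all other components zero. Since $\Phi_{T+1}(Z)\le\Phi_{T+1}(Z^{T+1})$, Lemma 10 yields
$$\frac{\eta2^j}3\,\mathbb E\sum_t\langle E^t,U\rangle\le O\big(Nd+(j+1)^32^j|H|\big).$$
Divide by $\eta2^j/3$ and use $N\le2^{j+1}|H|$. ∎

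## Appendix B. Algorithm for collaborative filtering

**Proof of Theorem 1.** Run $\mathcal A$ with $d=1$ and $\eta=c\gamma^2$, on the cone of $X\succeq0$ satisfying $0\le X_{xy}\le X_{xx}$ for all users $x$ and resources $y$. Accept $(x,y)$ with probability $P=\max\{X^t_{xy}/m^t_x,\gamma\}$, and return the gain
$$\langle E^t,Y\rangle=\frac{sp}PY_{xy}-sp\,Y_{xx}-2\gamma(Y_{xx}+Y_{yy}).$$

Write $\mathbb E_s$ for expectation over the current coin alone. We have $g^t\le5+s/P$, so $g^t\le6/\gamma$ and $\mathbb E_s(g^t)^2\le36/\gamma$. Also $|X^t_{xy}-PX^t_{xx}|\le\gamma m^t_x+\varepsilon$, so
$$\mathbb E_s\langle E^t,X^t\rangle\le-\gamma(m^t_x+m^t_y)+5\varepsilon.$$
For small $c$, both hypotheses of Theorem 5 follow.

Apply that theorem to the set $H\cup S$ and the matrix $U=\mathbf 1_{H\cup S}\mathbf 1_{H\cup S}^{\top}$, which lies in the cone. The result follows because
$$\mathbb E\sum_t\langle E^t,U\rangle\ge\mathbb E\sum_{t:\,x^t\in H,\,y^t\in S}p^t-\mathbb E\sum_{t:\,x^t\in H}s^tp^t-4\gamma T_{H\cup S}.\qquad∎$$

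## Appendix C. Analysis of the reputation system

We first verify the hypotheses of Theorem 5. In the next lemma $\lambda$, $\mu$ and $m$ are evaluated at $X^t$.

**Lemma 11.** *The gain (4) satisfies*
$$\mathbb E_s\langle E^t,X^t\rangle\le-\gamma(m_x+m_y)+14\varepsilon\qquad\text{and}\qquad g^t=O\big(B(1+s/P)\big).$$

**Proof.** Averaging (4) over the coin gives
$$\mathbb E_s\langle E^t,X^t\rangle=(J-P)G+\gamma J(r_x+r_y)+P\big(p_0(r_x-\lambda_x)+p_1(r_y-\lambda_y)\big)-6\gamma(\mu_x+\mu_y).$$
Here $|J-P|\le\gamma$ and $|G|\le r_x+r_y$. The choice of prices gives $0\le r_x-\lambda_x\le\gamma\lambda_x+2\varepsilon$, and likewise for $y$. So the first three terms total at most $5\gamma(\lambda_x+\lambda_y)+12\varepsilon$. Since $\lambda_x\le\mu_x=m_x-\varepsilon$, the first claim follows.

For the second claim, Lemma 7 and the inequality $z\coth z\le1+|z|$ give
$$(r_x+r_y)\|A(r_x,r_y)\|_F\le d\,\frac{r_x+r_y}{L(r_x,r_y)}\le d\big(2+|\log(r_x/r_y)|\big). \tag{6}$$
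By (3), $m_x/(dK)\le r_x\le2m_x$. Hence $|\log(r_x/r_y)|\le|\log(m_x/m_y)|+\log(2dK)$, and the off-diagonal term of $g^t$ is $O(B(1+s/P))$. Each diagonal block has Frobenius norm at most $1+6\sqrt d$. ∎

**Proof of Theorem 2.** Since $P\ge\gamma$, Lemma 11 gives $g^t=O(B/\gamma)$ and $\mathbb E_s(g^t)^2=O(B^2/\gamma)$. With $\eta=c\gamma^2/B^2$ and $c$ small, both hypotheses of Theorem 5 hold. Moreover $B^2d=O(\kappa)$, because $d=5$ when $K=1$ and $d=O(\log^2(2K/\gamma))$ otherwise.

Suppose that $U\in\mathcal K$ has $\lambda_x(U)=w_x$ and $\mu_x(U)\le3\cdot\mathbf 1\{x\in H\}$. At $Y=U$ the middle terms of (4) sum to $-p(\mathcal C)$, and the last terms have expected sum at least $-36\gamma T_H$. Theorem 5 therefore gives
$$\mathbb E\,p(\mathcal C)\ge\mathbb E\sum_t\big(G+\gamma(r_x+r_y)\big)Q_{xy}(U;r_x,r_y)-O\big(\kappa\,\mathrm{Reg}(H)\big), \tag{7}$$
where each summand uses the pair, prices and payoffs of its own round.

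*Part (a).* Let $U=vv^{\top}$, where $v$ equals $1$ on the coordinates $(x,\circ)$, $(x,0,*)$ and $(x,1,*)$ for $x\in H$, and is zero elsewhere. Then
$$Q_{xy}(U;r,r')=\mathbf 1\{x,y\in H\}\,\frac2{r+r'}.$$
Since $2/(r+r')\le\frac12(1/r+1/r')$ and $d\ge3$, we have $U\in\mathcal K$.

For $x,y\in H$, the summand in (7) is at least $2(r_xp_0+r_yp_1)/(r_x+r_y)$. The prices are fixed before the draw. So, conditional on the pair, its expectation is at least $2\min\{\mathbb Ep_0,\mathbb Ep_1\}$. All other summands vanish.

*Part (b).* Fix a unit vector $e$. Let $U$ be the Gram matrix of the vectors
$$(x,\circ)\mapsto\sqrt{w_x}\,e,\qquad(x,0,f)\mapsto\phi_f(w_x)\,a_x,\qquad(x,1,f)\mapsto\phi_f(w_x)\,b_x$$
for $x\in H$, with zero vectors for $x\notin H$. For $x,y\in H$ we have $\lambda_x(U)=w_x$, $\mu_x(U)\le3\le dKw_x$, and
$$Q_{xy}(U;r,r')=\pi_{xy}\,\phi(w_x)^{\top}A(r,r')\phi(w_y).$$
By Lemma 7 and (1), this lies between $0$ and $\sqrt{w_xw_y/(rr')}\le\frac12(w_x/r+w_y/r')$. It vanishes for all other pairs. Thus $U\in\mathcal K$.

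Put $\rho_x=r_x/w_x$ for $x\in H$. For a pair in $H$, write $q=\pi_{xy}/L(\rho_x,\rho_y)$ and $\tilde q=Q_{xy}(U;r_x,r_y)$. Lemma 7 says that $0\le q-\tilde q\le\gamma\tilde q$. Since $|G|\le r_x+r_y$,
$$\big(G+\gamma(r_x+r_y)\big)\tilde q\ \ge\ Gq=\pi_{xy}\,\frac{\rho_xw_xp_0+\rho_yw_yp_1}{L(\rho_x,\rho_y)}.$$
The whole vector $\rho$ is fixed before the draw. The expectation of the right side under the round's distribution is therefore $\sum_{x\ne y}u^t_{xy}\,\rho_x/L(\rho_x,\rho_y)$. By Lemma 6 this is at least $(1-\delta^2)\sum_{x\ne y}u^t_{xy}$. Substitute into (7). ∎

Balance is used only in this last step, one round at a time. So $\delta$ may vary between rounds. Since price ratios are at most $12NT$, a round that violates the conditions altogether costs only $O(\log(2NT))$.

## Appendix D. Simultaneous interactions

We replace $\mathcal A$ by matrix multiplicative weights on $\mathcal K'=\{X\in\mathcal K:\operatorname{tr}X\le N\}$. Start from $X^1=I/d\in\mathcal K'$, and let $X^{t+1}$ be the relative-entropy projection of $\exp(\log X^t+\eta E^t)$ onto $\mathcal K'$. If $\eta\|E^t\|\le1$ for all $t$, then every $U'\in\mathcal K'$ satisfies
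$$\sum_t\langle E^t,U'\rangle\le\sum_t\Big[\langle E^t,X^t\rangle+\eta\operatorname{tr}\big(X^t(E^t)^2\big)\Big]+\frac{N\log(eNd)}\eta. \tag{8}$$
This is the standard bound (see Hazan et al., 2012, Theorem 13). Indeed, the relative entropy from $U'$ starts at most $N\log(eNd)$, and projection does not increase it. The exponential step changes it by $\operatorname{tr}\exp(\log X^t+\eta E^t)-\operatorname{tr}X^t-\eta\langle E^t,U'\rangle$. The Golden–Thompson inequality and $e^z\le1+z+z^2$ for $|z|\le1$ then give (8).

**Proof of Theorem 3.** Set prices from $X^t$ as in Section 5.3. For each interaction $h$ in the list, with users $x(h),y(h)$, make the decision and form the gain $E_h$ as before. Return $E^t=\sum_hE_h$. By (6), $\|E_h\|=O(B'(1+s_h/P_h))$, where $B'=d\log(2NT)$.

Each user occurs at most $\Delta$ times. So for any vector $v$ with blocks $v_x$, Cauchy–Schwarz gives
$$\|E^tv\|^2\le\Delta\sum_h\|E_hv\|^2\le\Delta\sum_h\|E_h\|^2\big(\|v_{x(h)}\|^2+\|v_{y(h)}\|^2\big).$$
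It follows that $\|E^t\|\le\Delta\max_h\|E_h\|$, and that
$$\operatorname{tr}\big(X^t(E^t)^2\big)\le\Delta\sum_h\|E_h\|^2\big(m^t_{x(h)}+m^t_{y(h)}\big).$$

Take $\eta=c\gamma^2/(\Delta B'^2)$ with $c$ small, so that $\eta\|E^t\|\le1$. By the first claim of Lemma 11, each interaction contributes at most $14\varepsilon$ in expectation to the bracket in (8).

Apply (8) to $U'=NU/(3|H|)$, with $U$ from the proof of Theorem 2(b). This gives
$$\mathbb E\sum_t\langle E^t,U\rangle\le O\big(|H|\log(eNd)/\eta\big)=O\big(\Delta\gamma^{-2}|H|\log^7(2NKT/\gamma)\big).$$
Hence (7) holds, summed over interactions, with this quantity plus $36\gamma T_H$ as its error term. Prices are constant within a round, so Lemma 6 applies to the whole list and finishes the proof as before. ∎

## Appendix E. Lower bounds

**Proof of Theorem 4(a).** Let $n=\lceil(T/N)^{2/3}\rceil\le N/2$. Form $\lfloor N/(2n)\rfloor$ disjoint complete bipartite graphs with $n$ users on each side. Together they have $F\ge Nn/4$ edges, oriented from left to right. Mark each edge good independently with probability $1/4$.

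Each round proposes a uniformly random edge. Up to and including its first acceptance, an edge offers both users $+1$ if it is good and $-1$ otherwise. After that it offers $0$.

Take $H=\mathcal X$, $w=1$, $a_x=e_x$, and $b_y=n^{-1/2}\sum_{x:\,(x,y)\text{ good}}e_x$. Then $\pi=n^{-1/2}$ on good edges and $\pi=0$ elsewhere. All benefits $u^t_{xy}$ are symmetric and nonnegative, so every round is $0$-balanced.

Let $q$ be the expected number of distinct edges accepted. The mark of an edge that has not yet been accepted is independent of the algorithm's view. So the algorithm's expected total payoff is $-q$, while the expected benchmark is at least $\frac T{2\sqrt n}(1-q/F)$. The expected regret is therefore at least
$$q+\frac T{2\sqrt n}\Big(1-\frac qF\Big)\ge\min\Big\{F,\frac T{2\sqrt n}\Big\}=\Omega(N^{1/3}T^{2/3}).$$
Some fixed marking attains this bound. ∎

For the remaining parts, suppose that every eligible whitelist has regret at most $\Gamma$. Singletons are always eligible, with benchmark $0$.

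**Proof of Theorem 4(b).** Each round picks uniformly among the pairs $(1,2)$, $(2,3)$ and $(3,1)$. The first two have payoffs $(-1/5,4/5)$, and the last has payoffs $(-1,0)$. For $x=1,2,3$, both $\sum_yu_{xy}$ and $\sum_yu_{yx}$ equal $-1/15$, $3/15$ and $-1/15$ respectively. So the full whitelist satisfies the balance condition, with benchmark $T/15$.

Let $n_1,n_2$ be the expected numbers of acceptances of the first two pairs. The guarantee for $\{1\}$ forces $n_1\le5\Gamma$. The guarantee for $\{2\}$ then forces $n_2\le25\Gamma$. The expected total payoff is at most $\frac35(n_1+n_2)\le18\Gamma$, so $19\Gamma\ge T/15$. ∎

**Proof of Theorem 4(c).** Take $T$ even, and always propose the pair $(1,2)$. The first half of the game has payoffs $(-1/2,1)$. The second half has payoffs either all $(0,0)$ or all $(1,-1/2)$. The expected number $n_1$ of acceptances in the first half is the same in both cases.

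In the first case, the guarantee for $\{1\}$ forces $n_1\le2\Gamma$. In the second case, the guarantee for $\{2\}$ then allows at most $6\Gamma$ further acceptances in expectation. The total payoff is thus at most $4\Gamma$. But the totals $\sum_tu^t$ are balanced, with benchmark $T/2$, so $5\Gamma\ge T/2$. ∎

## Appendix F. Open questions

**Choosing the exploration rate:** One run protects every coalition, but all share the same $\gamma$. Tuning it to a particular unweighted $H$ gives regret $O(|H|^{1/3}T_H^{2/3}\log(eN/|H|))$. We do not know the best trade-off among coalitions with very different levels of activity.

**Logarithmic factors:** We have not determined the right power of $\log(eN/|H|)$, or whether any dependence on $K$ is necessary.

**Incentives:** The guarantees concern reported payoffs. They tolerate arbitrary lies by outsiders, but give members no incentive to report truthfully.
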